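# Randomly Spread Broadcast and Interference Networks: Large-System Capacity via Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies single-hop Gaussian networks whose links are large random matrices with i.i.d. entries of finite fourth moment, known only to the receivers. Such links model randomly spread code-division multiple access (CDMA) and fading multiantenna (MIMO) channels. Each message is held by one transmitter and may be demanded by any set of receivers. Codebooks are arbitrary.

When one matrix spreads the whole codeword, the large-system capacity region is determined for any fixed number of transmitters and receivers. This includes nondegraded broadcast channels with all multicast messages, many-user interference channels, and X channels.

When the matrices are redrawn at every symbol, the ergodic capacity region is determined to within a gap that vanishes per dimension at fixed load and signal-to-noise ratio, provided that each transmitter is heard by at most two receivers. This includes the two-user fading MIMO broadcast channel with arbitrary antenna ratios and gains.

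In both regimes Gaussian superposition coding is optimal in the large-system limit. The converses rest on a decoupling principle for arbitrary codebooks, proved here without the replica method.

## I. Introduction

Several transmitters share a medium with several receivers, and each receiver observes a random linear mixture of the transmitted symbols in Gaussian noise. With one receiver, this is the model of Guo and Verdú [1]. Extending Tanaka's work [2], they predicted by the replica method that a large system with independent input symbols behaves as a bank of scalar Gaussian channels. The signal-to-noise ratio (SNR) of every such channel is scaled by one number, the multiuser efficiency.

With several receivers, a signal that one receiver wants is interference to another, and the best signaling is no longer evident. This paper uses decoupling to prove converse coding theorems for such networks.

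### A. Gaussian or Structured Codebooks?

The numerical results in [1] show that, under separate decoding at high load and SNR, discrete inputs outperform Gaussian ones. The reason is that a receiver can exploit the structure of interference that it does not decode.

The same effect is a major obstacle in network information theory. Gaussian Han–Kobayashi coding [3] is within one bit of capacity on the two-user scalar interference channel [4], but a recent preprint reports that it is not exactly optimal [5]. With more users, even the degrees of freedom are discontinuous in the gains [6].

Fading unknown to the transmitters does not remove the difficulty. For the scalar two-user fading broadcast channel, Tse and Yates [7] obtained a constant gap, and Abbe and Zheng [8] showed that Gaussian inputs can be suboptimal. For fading MIMO links, Huang, Jafar, Shamai and Vishwanath [9] and Zhu and Guo [10] found two-user degrees-of-freedom regions, which describe only the slope at high SNR. Baccelli, El Gamal and Tse [11] treated any number of users, but only with Gaussian point-to-point codes.

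We show that in the large systems described in the abstract, Gaussian layers capture every benefit of structure, at every SNR. To our knowledge, these capacity regions were not known before.

### B. Independent Symbols vs. Codewords

The mutual information formula of [1] was proved for independent symbols by Reeves and Pfister [12] and by Barbier, Macris, Dia and Krzakala [13]. Reeves [14] postulated formulas for general priors in terms of their mutual information in white noise. A converse needs bounds that hold for every codebook, uniformly in the block length. Theorem 3 provides them. Its upper bound is an interpolation in the manner of Korada and Macris [15]. Its lower bound draws on adaptive interpolation [16] and the Hamilton–Jacobi viewpoint [17], but lets the efficiency depend on the transmitted codeword.

After decoupling, a codebook matters only through its mutual information as a function of SNR. We bound this function by Gaussian tangents, using the I-MMSE relation [18] and the single-crossing property [19]. Bustin and Shamai [20] and Bandemer and El Gamal [21] had shown that superposition codes are extremal under related disturbance constraints. In the ergodic regime the efficiency varies with time and a single tangent no longer suffices. We handle this by a tangent along monotone paths and a minimax argument. The conditioning on messages in that argument resembles the outer bound of Nair and El Gamal [22].

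Section II gives the model and the results. Section III reduces an arbitrary code to inequalities for scalar channels. Section IV contains the proofs, Section V treats complex-valued channels, and Section VI concludes.

## II. Model and Summary of Results

Logarithms are natural. Vector inequalities, $\vee$ and $\wedge$ are coordinatewise. The letter $c$ denotes absolute constants.

### A. System Model

There are $J$ transmitters and $m$ receivers. In slot $t=1,\dots,n$, transmitter $j$ sends $X_j(t)\in\mathbb R^{K_j}$ and receiver $i$ observes
$$
Y_i(t)=\sum_{j}\sqrt{\mathsf{snr}_{ij}}\;S_{ij}(t)X_j(t)+N_i(t)\in\mathbb R^{L_i}.\tag{1}
$$
The noise is white with unit variance. For each $i$, the entries of the matrices $\sqrt{L_i}\,S_{ij}(t)$, called chips, are i.i.d. with zero mean, unit variance and finite fourth moment. Receiver $i$ knows its matrices and the transmitters do not. Receiver $i$ *hears* transmitter $j$ if $\mathsf{snr}_{ij}>0$. Every codeword satisfies $\sum_t|x_j(t)|^2\le nK_j$.

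There are finitely many independent uniform messages, with rates $R_a$. Each is held by exactly one transmitter and demanded by a nonempty set of receivers that hear it. Let $\mathsf M$ be the collection of all messages, $\mathsf M^j$ those held by $j$, $\mathsf M_i$ those demanded by $i$, and $\mathsf M_i^j=\mathsf M_i\cap\mathsf M^j$. Put
$$
L=\min_iL_i,\qquad \Lambda_i=L_i+\sum_j\mathsf{snr}_{ij}K_j,\qquad \Lambda=\sum_i\Lambda_i .
$$

We consider two capacity regions. Each is the closure of the set of rates achievable with vanishing average error probability.

* *Spreading over the codeword.* Take $n=1$, replace all $K_j,L_i$ by $\nu K_j,\nu L_i$, use message sets of size $\lceil e^{\nu R_a}\rceil$, and let $\nu\to\infty$. The region is $\mathcal C^\infty$.
* *Ergodic regime.* Fix the dimensions, use message sets of size $\lceil e^{nR_a}\rceil$, and let $n\to\infty$. The region is $\mathcal C$.

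### B. Layered Gaussian Coding

For powers $u\in\mathbb R_+^J$, define
$$
C_i(u)=\tfrac12\,\mathsf E\log\det\Big(I+\sum_j\mathsf{snr}_{ij}u_jS_{ij}S_{ij}^{\top}\Big),
$$
$$
C_i^*(u)=\min_{0<\eta\le1}\Big\{\sum_j\frac{K_j}{2}\log(1+\eta\,\mathsf{snr}_{ij}u_j)+\frac{L_i}{2}(\eta-1-\log\eta)\Big\}.\tag{2}
$$
Formula (2) is the large-system expression of Shamai and Verdú [23].

A *layer* is a pair $(j,T)$, where the *audience* $T$ is the set of receivers that decode it, possibly empty. A *layered scheme* consists of a finite-valued time-sharing variable $Q$, rates $r_{jT}\ge0$, and powers $p_{jT}(Q)\ge0$ with $\mathsf E\sum_Tp_{jT}(Q)\le1$ for each $j$.

A set $\mathcal A$ of layers is *closed for $i$* if all its audiences contain $i$, and if $(j,T)\in\mathcal A$ and $i\in T'\subseteq T$ imply $(j,T')\in\mathcal A$. Let $u_j^{\mathcal A}$ be the total power of the layers of $j$ that are in $\mathcal A$ or are not decoded by $i$. The scheme is *admissible* if, for every $i$ and every $\mathcal A$ closed for $i$,
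$$
r(\mathcal A):=\sum_{(j,T)\in\mathcal A}r_{jT}\le \mathsf E\big[C_i(u^{\mathcal A})-C_i(u^{\emptyset})\big].\tag{3}
$$
The scheme *supports* $R$ if each message's rate can be divided among those layers of its transmitter whose audience contains its demand set, without exceeding any $r_{jT}$. Let $\mathcal R$ be the set of rate vectors supported by admissible schemes.

### C. Main Results

**Theorem 1 (spreading over the codeword).** *For any fixed $J$, $m$, gains and demands, $\mathcal C^\infty$ is the set of rate vectors supported by layered schemes that have constant $Q$ and satisfy (3) with $C_i^*$ in place of $C_i$. It suffices for each transmitter to use layers with nested audiences.*

The region is thus described by finitely many real parameters and one ordering of the receivers per transmitter. Binning, dirty-paper coding and lattice alignment cannot enlarge it.

Below, $\varepsilon_L\ge L^{-1/2}$ is a nonincreasing sequence that tends to zero and depends only on the chip distribution.

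**Theorem 2 (ergodic regime).** *Suppose that $m\ge2$, that each transmitter is heard by at most two receivers, and that $\sum_jK_j\le e^{\sqrt L}$. Then $\mathcal R\subseteq\mathcal C$, and for every $R\in\mathcal C$ there is $R'\in\mathcal R$ with*
$$
\sum_a|R_a-R'_a|\le c\,m\,\varepsilon_L\Lambda .
$$
*It suffices for each transmitter to use one common layer and two private layers, with the private layers never active together.*

For fixed $m$ and bounded $\Lambda/L$, the gap summed over all messages is $o(L)$. The number of transmitters may grow with $L$, so single-stream CDMA users are covered.

**Corollary 1 (fading MIMO broadcast channel).** *Let $J=1$, $m=2$ and $K_1\le e^{\sqrt L}$, with common rate $R_0$ and private rates $R_1,R_2$. Then $\mathcal C$ is within Hausdorff distance $c\,\varepsilon_L\Lambda$ of the set of nonnegative triples that satisfy, for $(i,i')=(1,2)$ and $(2,1)$,*
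$$
\begin{aligned}
R_0+R_i&\le\mathsf E\big[C_i^*(P)-C_i^*(p_{i'})\big],\\
R_0+R_1+R_2&\le\mathsf E\big[C_i^*(P)-C_i^*(p_{i'})+C_{i'}^*(p_{i'})\big],
\end{aligned}\tag{4}
$$
*for some finite-valued random powers $P,p_1,p_2\ge0$ with $p_1p_2=0$, $p_1+p_2\le P$ and $\mathsf EP\le1$.*

This channel need not be degraded. If receiver 1 has the larger gain but $L_1<\min(K_1,L_2)$, then $C_1^*>C_2^*$ at low power and the order reverses at high power.

Both converses use a result for a single link. Let $X=(X_1,\dots,X_n)$, with $X_t\in\mathbb R^K$, have any distribution with $\mathsf E\|X\|^2<\infty$. Let
$$
Y_t=S_tX_t+N_t\in\mathbb R^L,\qquad Z_t^\eta=\sqrt{\eta_t}\,X_t+N_t'\in\mathbb R^K,
$$
with $S_t$ as in (1) and independent white noises. Define
$$
\imath(x;\eta)=\mathsf D\big(P_{Z^\eta|X=x}\,\|\,P_{Z^\eta}\big),\qquad
\Omega_L(\eta)=\frac L2\sum_t(\eta_t-1-\log\eta_t).
$$
Note that $\mathsf E\,\imath(X;\eta)=I(X;Z^\eta)$.

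**Theorem 3 (decoupling for arbitrary inputs).** *Let $K\le e^{\sqrt L}$ and $\zeta=\varepsilon_L(nL+\mathsf E\|X\|^2)$. With infima over $\eta\in(0,1]^n$,*
$$
\mathsf E\inf_\eta\big[\imath(X;\eta)+\Omega_L(\eta)\big]-\zeta\;\le\; I(X;Y|S)\;\le\;\inf_\eta\big[I(X;Z^\eta)+\Omega_L(\eta)\big]+\zeta .\tag{5}
$$

### D. Recovering Known Results

For $n=1$ and independent symbols, the infimum on the right of (5) is the joint-decoding formula of [1].

If the symbols are $\mathcal N(0,\lambda_k)$, then
$$
\imath(x;\eta)-I(X;Z^\eta)=\tfrac12\sum_k\frac{\eta(x_k^2-\lambda_k)}{1+\eta\lambda_k}.
$$
This vanishes at $\eta=0$, and its derivative in $\eta$ has mean zero and variance at most $\sum_k\lambda_k/(4\eta)$. Its expected supremum in absolute value over $(0,1]$ is therefore at most $(\sum_k\lambda_k)^{1/2}$. Hence (5) recovers [23] in the uniform form
$$
|C_i(u)-C_i^*(u)|\le2\varepsilon_L\Big(L_i+\sum_j\mathsf{snr}_{ij}K_ju_j\Big).\tag{6}
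$$

## III. Codebooks and Multiuser Efficiency

### A. Gaussian Tangents

Let $X$ be a random codeword with $X_t\in\mathbb R^K$ and $P_t=\mathsf E|X_t|^2/K$. Let $\mathsf A$ be a set of the messages that determine it. For $\gamma,p\in\mathbb R_+^n$, put
$$
f(\gamma|\mathsf A)=I(X;Z^\gamma|\mathsf A),\qquad G_p(\gamma)=\frac K2\sum_t\log(1+\gamma_tp_t).
$$
Write $f(\gamma)$ when $\mathsf A$ is empty. Then $f\le G_P$.

Let $v_t$ be the minimum mean-square error per coordinate of $X_t$ given $(Z^\gamma,\mathsf A)$. Define the *equivalent power* $\pi_t(\gamma|\mathsf A)$ by $v_t=\pi_t/(1+\gamma_t\pi_t)$.

Raising $\gamma_t$ by $g$ amounts to adding an independent observation with SNR $g$. Linear estimation of the residual then gives an error of at most $v_t/(1+gv_t)$. Other observations can only lower the error. Thus $0\le\pi\le P$, and $\pi$ is nonincreasing in both $\gamma$ and $\mathsf A$. This is the single-crossing property [19]. By the I-MMSE relation $\partial f/\partial\gamma_t=Kv_t/2$ [18],
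$$
\frac{\partial}{\partial\gamma_t}\big[f(\gamma|\mathsf A)-G_p(\gamma)\big]\ \text{ has the sign of }\ \pi_t(\gamma|\mathsf A)-p_t.\tag{7}
$$

**Lemma 1.** *Fix $b\in\mathbb R_+^n$. The inequality*
$$
f(\gamma|\mathsf A)-f(b|\mathsf A)\le G_p(\gamma)-G_p(b)\tag{8}
$$
*holds in each of the following cases.*

*(a) For all $\gamma\le b$ and all $0\le p\le\pi(b|\mathsf A)$.*

*(b) For all $\gamma$, if $n=1$ and $p=\pi(b|\mathsf A)$.*

*(c) For all members of a given chain $\gamma^1\le\dots\le\gamma^k$, with some $0\le p\le\pi(b|\mathsf A)$ that depends on the chain.*

*Proof.* Parts (a) and (b) follow from (7) along the segment from $b$ to $\gamma$.

For (c), take a nondecreasing piecewise linear path $\gamma(s)$ that starts at $0$, passes through the chain, and ends above $b$. Let $s_t$ be the first time at which $\gamma_t(s)=b_t$, and set $p_t=\pi_t(\gamma(s_t)\vee b\,|\mathsf A)$. Fix $s$.

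First move from $b$ to $\gamma(s)\vee b$ along $s'\mapsto\gamma(s')\vee b$. Coordinate $t$ increases only when $s'>s_t$, and there $\pi_t\le p_t$.

Then move straight down to $\gamma(s)$. Coordinate $t$ decreases only if $s<s_t$. In that case the segment lies below $\gamma(s_t)\vee b$, so $\pi_t\ge p_t$ on it.

By (7), neither move increases $f-G_p$. ∎

### B. Decoupling a Network Code

Fix a code with error probability $P_e$. Let $\rho(\mathsf A)$ be the logarithm of the number of values of the messages in $\mathsf A$, and write $\Omega_i=\Omega_{L_i}$.

We will construct *efficiency profiles* $\eta_i\in(0,1]^n$ that are functions of the messages, and put $W=(\eta_1,\dots,\eta_m)$. For each value $w$ of $W$, compute the following under the conditional law given $W=w$, with $f_j$ the function $f$ of transmitter $j$:
$$
\begin{aligned}
b_{ij}&=\mathsf{snr}_{ij}\,\eta_i,\qquad \delta_j=\rho(\mathsf M^j)-H(\mathsf M^j),\qquad\delta=\rho(\mathsf M)-H(\mathsf M),\\
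\psi_{ij}(\gamma)&=f_j(\gamma)-\rho(\mathsf M_i^j)-f_j(b_{ij}|\mathsf M_i^j).
\end{aligned}
$$
Let $\Delta_i$ be the least number such that
$$
\sum_j\psi_{ij}(\mathsf{snr}_{ij}\eta)+\Omega_i(\eta)-\Omega_i(\eta_i)\ge-\Delta_i\quad\text{for all }\eta\in(0,1]^n.\tag{9}
$$
We have $\delta_j\ge0$ and $\sum_j\delta_j\le\delta$. The chain rule gives
$$
\psi_{ij}(\gamma)\le f_j(\gamma|\mathsf M_i^j)-f_j(b_{ij}|\mathsf M_i^j)-H(\mathsf M_i^j|Z_j^\gamma).\tag{10}
$$
Taking $\eta=\eta_i$ in (9) therefore shows that
$$
0\le\sum_jH(\mathsf M_i^j|Z_j^{b_{ij}})\le\Delta_i .\tag{11}
$$
So, when $\Delta_i$ is small, the messages demanded by receiver $i$ are nearly determined by the scalar channels with SNR profiles $b_{ij}$.

**Proposition 1.** *If $\sum_jK_j\le e^{\sqrt L}$, the profiles can be chosen so that*
$$
\mathsf E\sum_i(\Delta_i+\delta)\le c\,m\,\varepsilon_Ln\Lambda+m\big(1+P_e\,\rho(\mathsf M)\big).
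$$

*Proof.* Condition on $\mathsf M_i$ and apply Theorem 3 to the stacked input $(\sqrt{\mathsf{snr}_{ij}}X_j)_j$. Let $\eta_i$ minimize $\imath+\Omega_i$ over the grid $\{e^{-k/L_i}:k=0,1,\dots\}^n$. Since $\imath$ is nondecreasing in $\eta$, rounding down to this grid costs at most $n/2$.

Comparison with $\eta=(1,\dots,1)$ gives $\mathsf E\,\Omega_i(\eta_i)\le n\Lambda_i/2$. The grid exponents $k$ therefore have mean at most $2\Lambda_i$, averaged over slots. Hence $H(\eta_i)\le n\log(e(1+2\Lambda_i))$ and
$$
\mathsf E\,\delta=H(W)\le c\,\varepsilon_Ln\Lambda .
$$

Let $Z=(Z_j^{b_{ij}})_j$. Mutual information is the least average divergence from a fixed output law, so
$$
\mathsf E\,\imath\ge I(\mathsf M;Z|\mathsf M_i,\eta_i)\ge I(\mathsf M;Z|\mathsf M_i,W).
$$
Given $W=w$, subadditivity of entropy gives
$$
\begin{aligned}
I(\mathsf M;Z|\mathsf M_i)&\ge H(\mathsf M)-\sum_jH(\mathsf M_i^j)-\sum_jH(\mathsf M^j|\mathsf M_i^j,Z_j^{b_{ij}})\\
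&\ge\sum_jf_j(b_{ij}|\mathsf M_i^j)-\delta .
\end{aligned}
$$
The lower bound in (5) and Fano's inequality now yield
$$
I(\mathsf M;Y_i|S)\ge\rho(\mathsf M_i)+\mathsf E\Big[\sum_jf_j(b_{ij}|\mathsf M_i^j)+\Omega_i(\eta_i)-\delta\Big]-2\varepsilon_Ln\Lambda_i-1-P_e\rho(\mathsf M).
$$
The upper bound in (5), applied given $W=w$, yields
$$
I(\mathsf M;Y_i|S)\le H(W)+\mathsf E\inf_\eta\Big[\sum_jf_j(\mathsf{snr}_{ij}\eta)+\Omega_i(\eta)\Big]+\varepsilon_Ln\Lambda_i .
$$
Subtracting these bounds controls $\mathsf E\Delta_i$. Sum over $i$. ∎

## IV. Proofs

For power profiles $u=(u_j(t))$, write
$$
F_i(u;\eta)=\sum_jG_{u_j}(\mathsf{snr}_{ij}\eta)+\Omega_i(\eta),
$$
so that $\min_\eta F_i(u;\eta)=\sum_tC_i^*(u(t))$.

### A. Achievability

For layer $(j,T)$, draw an independent Gaussian codeword for each joint value of the indices of the layers $(j,T')$ with $T'\supseteq T$. Transmit the sum of the layers. Reduce all rates slightly, and reduce all powers by a smaller factor. Codewords that violate the power constraint, which are sent with vanishing probability, are replaced by zero.

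Receiver $i$ uses threshold decoding for the layers whose audience contains it. For each closed $\mathcal A$ with $r(\mathcal A)>0$, it tests the information density of the layers in $\mathcal A$ given its other decoded layers.

A wrong index tuple redraws exactly the codewords of one such $\mathcal A$. It passes the corresponding test with probability at most $e^{-\text{threshold}}$. The number of these tuples is at most the number of index values of $\mathcal A$. By the union bound, it suffices that the normalized densities of the true tuple converge to the right side of (3).

In the ergodic regime this is the law of large numbers. When $n=1$, each density is half the difference of two log-determinants plus half the difference of two $\chi^2_{\nu L_i}$ variables. Adding a column $s$ changes such a log-determinant by at most a constant times $|s|^2$, so the Efron–Stein inequality gives variance $O(\nu)$. By (6), the mean is $\nu[C_i^*(u^{\mathcal A})-C_i^*(u^\emptyset)]+o(\nu)$. This proves achievability in Theorems 1 and 2.

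### B. Converse for Theorem 1

Here $n=1$ and all dimensions are scaled by $\nu$. By Proposition 1, some value $w$ has $\Delta:=\sum_i(\Delta_i+\delta)=o(\nu)$. We work given $W=w$.

Fix a transmitter $j$ and drop its index. Number the receivers so that $b_1\le\dots\le b_m$. Let $\mathsf N_k$ be the messages of $j$ demanded by at least one of receivers $1,\dots,k$. By (11) and data processing,
$$
H(\mathsf N_k|Z^{b_k})\le\Delta.
$$

Set $p_0=1$ and $e_0=0$. For $k\ge1$, set
$$
p_k=\pi(b_k|\mathsf N_k),\qquad e_k=H(\mathsf N_k)+f(b_k|\mathsf N_k)-G_{p_k}(b_k).
$$
Then $p_0\ge p_1\ge\dots\ge p_m$. Lemma 1(b) gives, for all $\gamma$,
$$
f(\gamma)+H(\mathsf N_k|Z^\gamma)=H(\mathsf N_k)+f(\gamma|\mathsf N_k)\le e_k+G_{p_k}(\gamma),\tag{12}
$$
with equality at $\gamma=b_k$. This has three consequences.

1. Taking $\gamma=0$ gives $e_k\ge H(\mathsf N_k)\ge\max\{0,\rho(\mathsf N_k)-\Delta\}$.
2. Apply (12) for $k+1$ at $\gamma=b_k$ and compare it with the equality for $k$. Since $\mathsf N_{k+1}\supseteq\mathsf N_k$ and $p_{k+1}\le p_k$, we get $e_{k+1}\ge e_k$.
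3. The equality gives $e_k+G_{p_k}(b_k)\le f(b_k)+\Delta\le\rho(\mathsf M_k^j)+f(b_k|\mathsf M_k^j)+\Delta$.

Combine the third consequence with $f\le e_l+G_{p_l}$, which also holds for $l=0$. For $0\le l\le k$,
$$
\psi_{kj}(\gamma)\le G_{p_l}(\gamma)-G_{p_k}(b_k)-(e_k-e_l)+\Delta .\tag{13}
$$

Give transmitter $j$ layers $k=1,\dots,m$, where layer $k$ has audience $\{k,\dots,m\}$, power $p_{k-1}-p_k$ and rate $e_k-e_{k-1}$. Put the remaining power $p_m$ in the layer with empty audience.

A set closed for receiver $k$ contains, among these, the layers $l+1,\dots,k$ for some $l\le k$. They have total rate $e_k-e_l$, and $u_j^{\mathcal A}=p_l$, $u_j^\emptyset=p_k$. Insert (13) for every transmitter into (9). For each receiver $i$, each closed $\mathcal A$ and each $\eta$,
$$
r(\mathcal A)\le F_i(u^{\mathcal A};\eta)-F_i(u^\emptyset;\eta_i)+(J+1)\Delta.
$$
Minimize over $\eta$, and bound $F_i(u^\emptyset;\eta_i)$ below by its minimum. In terms of the unscaled functions $C_i^*$,
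$$
r(\mathcal A)\le\nu\big[C_i^*(u^{\mathcal A})-C_i^*(u^\emptyset)\big]+o(\nu).
$$

Along a subsequence the orderings are constant, and the powers and the numbers $e_k/\nu$ converge. The limit scheme satisfies the constraints exactly. A message in $\mathsf N_k\setminus\mathsf N_{k-1}$ may use any of layers $1,\dots,k$. By the first consequence, filling the layers in order supports $R$. The region in the theorem is closed by compactness, which completes the proof. ∎

### C. Converse for Theorem 2

Work given $W=w$ until Step 4. Assign to each transmitter a pair of receivers that includes all those that hear it. Transmitter indices are dropped where possible.

For a transmitter with pair $\{i,i'\}$, write $f(\gamma|i)=f(\gamma|\mathsf M_i^j)$, and similarly $\pi(\gamma|i)$. Put
$$
\rho_i=\rho(\mathsf M_i^j),\qquad\rho_i^\circ=\rho(\mathsf M_i^j\setminus\mathsf M_{i'}^j).
$$
Partition the slots into $T_i$ and $T_{i'}$, with $b_i\ge b_{i'}$ on $T_i$ and $b_{i'}\ge b_i$ on $T_{i'}$. The private power profile $p_i$ will be supported on $T_i$ and satisfy
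$$
0\le p_i\le\pi(b_{i'}|i').\tag{14}
$$
All definitions are symmetric in $i$ and $i'$. In particular, $p_i+p_{i'}\le P$.

**Step 1: Three states per transmitter.** Define
$$
\begin{aligned}
\varphi^0(\gamma)&=G_{p_{i'}}(\gamma)-G_{p_{i'}}(b_i),\\
\varphi^1(\gamma)&=\varphi^0(\gamma)+G_{p_i}(\gamma)-G_{p_i}(b_{i'})+f(b_{i'}|i')-\rho_i^\circ,\\
\varphi^2(\gamma)&=G_P(\gamma)-\rho_i-f(b_i|i).
\end{aligned}
$$
The states $0,1,2$ correspond to receiver $i$ mistaking no layer, only its private layer, or both of its layers. For a vector $\sigma$ of states and $0<\eta\le\eta_i$, let
$$
\Phi_i(\sigma,\eta)=\sum_j\varphi_j^{\sigma_j}(\mathsf{snr}_{ij}\eta)+\Omega_i(\eta)-\Omega_i(\eta_i)+\Delta_i+\delta .
$$
The sum is over the transmitters whose pair contains $i$. The other transmitters contribute zero to (9).

**Step 2: The private powers can be chosen so that every $\Phi_i(\sigma,\eta)\ge0$.** Use the variables $v_t=p_{i,t}/(1+b_{i',t}\,p_{i,t})$ for $t\in T_i$. They range over a compact box, and
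$$
G_{p_i}(\gamma)-G_{p_i}(b_{i'})=\frac K2\sum_{t\in T_i}\log\big(1+(\gamma_t-b_{i',t})v_t\big).
$$
Thus every $\Phi_i(\sigma,\eta)$ is continuous and jointly concave in these variables.

Suppose that no point makes all these functions nonnegative. By compactness, the same is true of finitely many of them. By separation of convex sets, some nonnegative combination of those is negative on the whole box, and its weights may be taken to be integers. It therefore suffices to show that, for any finite list of triples $(i,\sigma,\eta)$, some choice of powers makes the sum of the $\Phi_i(\sigma,\eta)$ nonnegative.

Within the sublist for receiver $i$, sort each coordinate of $\eta$ increasingly and each coordinate of $\sigma$ decreasingly. The only terms that couple different coordinates are
$$
\tfrac{K_j}{2}\log\big(1+\mathsf{snr}_{ij}\,\eta_t\,u_t(\sigma_j)\big),\qquad u(0)=p_{i'}\le u(1)=p_i+p_{i'}\le u(2)=P.
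$$
The function $\log(1+xy)$ is supermodular on $\mathbb R_+^2$. By the rearrangement inequality, sorting does not increase the sum, whatever the powers are. We may thus assume that each receiver's profiles form a chain $\eta^1\le\eta^2\le\dots\le\eta_i$.

Fix a transmitter and let $\gamma^k=\mathsf{snr}_{ij}\eta^k\le b_i$. Let $\bar\gamma^k$ equal $\gamma^k$ on $T_i$ and $b_{i'}$ on $T_{i'}$. Then $\gamma^k\le\bar\gamma^k$, and the $\bar\gamma^k$ form a chain. Apply Lemma 1(c) to $f(\cdot|i')$ at $b_{i'}$, and restrict the resulting power profile to $T_i$. This gives $p_i$ satisfying (14) and
$$
f(\gamma^k|i')\le f(b_{i'}|i')+G_{p_i}(\gamma^k)-G_{p_i}(b_{i'}).\tag{15}
$$
Choose $p_{i'}$ in the same way from the chain of receiver $i'$.

We now compare the three states with $\psi_{ij}$ at $\gamma=\gamma^k$.

* State 2: $\psi_{ij}\le\varphi^2$, because $f\le G_P$.
* State 0: by (10) and Lemma 1(a), $\psi_{ij}(\gamma)\le\varphi^0(\gamma)-H(\mathsf M_i^j|Z^\gamma)\le\varphi^0(\gamma)$.
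* State 1: we have
$$
H(\mathsf M_i^j|Z^\gamma)\ge H(\mathsf M_i^j|\mathsf M_{i'}^j)-f(\gamma|i')\ge\rho_i^\circ-\delta_j-f(\gamma|i').
$$
Together with the bound for state 0 and (15), this gives $\psi_{ij}\le\varphi^1+\delta_j$.

By (9) and $\sum_j\delta_j\le\delta$, every term of the sorted list is nonnegative. This proves Step 2.

**Step 3: Rates.** Fix the powers from Step 2 and put
$$
z_i=f(b_i|i)-G_{p_{i'}}(b_i),\qquad nr_i=(\rho_i^\circ-z_{i'})^+,\qquad nr_0=\rho(\mathsf M^j)-nr_i-nr_{i'}.
$$
Lemma 1(a) at $\gamma=0$ shows that $z_i\ge0$, so $nr_i\le\rho_i^\circ$. Hence private layers with powers $p_i,p_{i'}$ and rates $r_i,r_{i'}$, and a common layer with power $P-p_i-p_{i'}$ and rate $r_0$, carry all the messages of the transmitter.

Since $nr_{i'}\ge\rho_{i'}^\circ-z_i$, we also have $n(r_0+r_i)\le\rho_i+z_i$. It follows that
$$
\begin{aligned}
\varphi^0(\gamma)&=G_{u(0)}(\gamma)-G_{u(0)}(b_i),\\
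\min\{\varphi^0,\varphi^1\}(\gamma)&\le G_{u(1)}(\gamma)-G_{u(0)}(b_i)-nr_i,\\
\varphi^2(\gamma)&\le G_{u(2)}(\gamma)-G_{u(0)}(b_i)-n(r_0+r_i).
\end{aligned}
$$
By Step 2, for every $\mathcal A$ closed for $i$ and every $\eta\le\eta_i$,
$$
n\,r(\mathcal A)\le F_i(u^{\mathcal A};\eta)-F_i(u^\emptyset;\eta_i)+\Delta_i+\delta .
$$

Let $\eta^*$ minimize $F_i(u^{\mathcal A};\cdot)$, and take $\eta=\eta^*\wedge\eta_i$. In each slot, $F_i(u^{\mathcal A};\cdot)-F_i(u^\emptyset;\cdot)$ is nondecreasing. Therefore
$$
\begin{aligned}
F_i(u^{\mathcal A};\eta^*\wedge\eta_i)-F_i(u^\emptyset;\eta_i)&\le F_i(u^{\mathcal A};\eta^*)-F_i(u^\emptyset;\eta^*\vee\eta_i)\\
&\le\sum_t\big[C_i^*(u^{\mathcal A}(t))-C_i^*(u^\emptyset(t))\big].
\end{aligned}
$$

**Step 4: Averaging.** Let $Q$ consist of $W$ and an independent uniform slot, and average the layer rates over $W$. The resulting scheme meets the power constraints and supports the rates of the code. By (6), it violates (3) at receiver $i$ by at most
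$$
\xi_i=\mathsf E(\Delta_i+\delta)/n+4\varepsilon_L\Lambda_i .
$$

The right side of (3) is a conditional mutual information of independent Gaussian layers, so it is monotone and submodular in $\mathcal A$. Evaluating it at the smallest closed set containing $\mathcal A$ defines a polymatroid rank function $g$ on the set $E$ of layers decoded by $i$. Edmonds' theorem [24] states that
$$
\max\{r'(E):0\le r'\le r,\ r'(\mathcal A)\le g(\mathcal A)\ \text{for all }\mathcal A\}=\min_{\mathcal A\subseteq E}\{g(\mathcal A)+r(E\setminus\mathcal A)\}.
$$
The right side is at least $r(E)-\xi_i$.

Take the coordinatewise minimum of the resulting rates over all receivers. This gives an admissible scheme and loses at most $\sum_i\xi_i$ in total rate. Proposition 1, with $n\to\infty$ and $P_e\to0$, completes the proof. ∎

*Proof of Corollary 1.* Let $r_i\le R_i$ be the load of private layer $i$. Because $p_1p_2=0$, the constraints (3) read
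$$
r_i\le\mathsf E\,C_i(p_i),\qquad R_0+R_1+R_2-r_{i'}\le\mathsf E[C_i(P)-C_i(p_{i'})].
$$
The best choice is $r_i=\min\{R_i,\mathsf E\,C_i(p_i)\}$, which gives (4) with $C_i$ in place of $C_i^*$. Now apply (6) and Theorem 2. ∎

### D. Upper Bound in Theorem 3

Fix $\eta$. Add scalar observations $Z_t^{u_t}$, where the offsets $u_t$ are known, independent and uniform on $[0,L^{-1/2}]$. Remove the rows of the $S_t$ one at a time. Whenever a row of slot $t$ is removed, raise the scalar SNR of that slot by $\eta_t/L$.

Consider one such exchange. Let $V(r)$ be the total minimum mean-square error of $X_t$ given $Z_t^r$ and the other remaining observations, excluding the row in question. By the Gaussian maximum-entropy bound, the row carries at most $\frac12\log(1+V(r)/L)$. By I-MMSE, the SNR increment carries at least $\frac{\eta_t}{2L}V(r+\eta_t/L)$.

Since $\log(1+y)\le\eta y+\eta-1-\log\eta$, the exchange loses at most
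$$
\tfrac12(\eta_t-1-\log\eta_t)+\frac{\eta_t}{2L}\big[V(r)-V(r+\eta_t/L)\big].
$$
The function $V$ is nonincreasing and does not depend on $u_t$. Averaged over $u_t$, the bracket is therefore at most $\mathsf E|X_t|^2/\sqrt L$.

Sum over all rows. Removing the offsets at the end costs at most $\mathsf E\|X\|^2/(2\sqrt L)$. This proves the upper bound, with error $\mathsf E\|X\|^2/\sqrt L$. ∎

### E. Lower Bound in Theorem 3

Until Step 4, assume that $|X_t|^2\le BL$ almost surely for every $t$. Constants $c_B$ depend only on $B$ and the chip distribution, and $L$ is large.

**Lemma 2 (one fresh row).** *Let $X,X'$ be i.i.d. in $\{x\in\mathbb R^K:|x|^2\le BL\}$, and put $d=|X-X'|^2/L$. Let $s$ be an independent row of normalized chips and $N\sim\mathcal N(0,1)$. For every $\theta>0$ there is $c_{B,\theta}$ such that, for $0<\alpha\le8B+2$,*
$$
I(X;s\cdot X+N\,|\,s)\ge\tfrac12\log\alpha-\theta-c_{B,\theta}\,\mathsf E\Big[\big|\alpha-1-\tfrac d2\big|+\frac{\|X-X'\|_\infty}{\sqrt L}\Big].
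$$

*Proof.* We may assume that $\alpha\ge1$. The mutual information equals $-\frac12-\mathsf E\log A$, where
$$
A=\mathsf E_{X'}\,e^{-(N-s\cdot(X'-X))^2/2}\in(0,1].
$$
Use $-\log A\ge\sum_{r\le r_0}(1-A)^r/r$. For independent copies $X^a$ and $w^a=X^a-X$,
$$
\mathsf EA^r=\mathsf E\prod_{a\le r}e^{-(N-s\cdot w^a)^2/2}.
$$

The integrand has bounded third derivatives in the variables $s\cdot w^a$. By Lindeberg replacement, making the chips Gaussian changes this moment by at most a constant, depending on $B$, $r$ and the chip law, times $\mathsf E\|w^1\|_\infty/\sqrt L$. The moment then equals
$$
\mathsf E\det(I+\mathbf 1\mathbf 1^\top+\Gamma)^{-1/2},\qquad\Gamma_{ab}=w^a\cdot w^b/L .
$$
This determinant function is Lipschitz on positive semidefinite $\Gamma$. By polarization, each entry of $\Gamma$ is within $c\,\mathsf E|\alpha-1-d/2|$ in mean of the corresponding entry of $(\alpha-1)(I+\mathbf 1\mathbf 1^\top)$.

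At that matrix, the determinant function equals $\alpha^{-r/2}(1+r)^{-1/2}=\mathsf EA_*^r$, where $A_*=\alpha^{-1/2}e^{-N^2/2}$. Finally, $-\mathsf E\log A_*=\frac12\log\alpha+\frac12$. The expected tail of the series for $-\log A_*$ increases with $\alpha$, so one $r_0$ makes it smaller than $\theta$ for all $\alpha\le8B+2$. ∎

**Step 1: Choosing the efficiency for each input.** For $0\le\ell<L$, let $O_\ell$ consist of $Z^\eta$ and the first $\ell$ rows and outputs of each slot. Let $\imath_\ell(x;\eta)$ be the divergence between the law of $O_\ell$ given $X=x$ and its unconditional law. Put
$$
h=1-\ell/L,\qquad\Omega^\ell(\eta)=h\,\Omega_L(\eta/h),\qquad\tau=L^{-1/4}.
$$
Let $W=W(X)$ minimize $\imath_\ell(X;\eta)+\Omega^\ell(\eta)$ over $\eta\in\{e^{2\tau k}:k\in\mathbb Z\}^n$. Let $\Psi(\ell)$ be the expected minimum.

By the chain rule and convexity of divergence, raising $\eta_t$ by $g$ raises $\imath_\ell$ by an amount in
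$$
\Big[0,\ \tfrac g2\sup|x_t-x_t'|^2\Big],\tag{16}
$$
where the supremum is over the support of $X$. Comparing neighboring grid points gives
$$
\frac h{8B+2}\le W_t\le e^{2\tau}h,\qquad\text{and hence}\qquad H(W)\le c_B\,n\log L .
$$

From now on the scalar channel has SNR profile $W$. Since $P_{X|W=w}\le P_X/P(W=w)$, for every number of rows $\ell'$,
$$
I(X;O_{\ell'}|W)\le\mathsf E\,\imath_{\ell'}(X;W)\le I(X;O_{\ell'}|W)+H(W).\tag{17}
$$

**Step 2: Posterior distances concentrate.** Let $X'$ be a conditionally independent copy of $X$ given $(O_\ell,W)$. Put $d_t=|X_t-X'_t|^2/L$ and $\alpha_t=h/W_t$. We claim that
$$
\sum_t\mathsf E\,|\alpha_t-1-d_t/2|\le c_B\,nL^{-1/4}/h .\tag{18}
$$

Write $y=x'-x$, let $s_{t\mu}$ be row $\mu$ of $S_t$, and define
$$
\begin{aligned}
\mathcal H_\eta&=\tfrac12\sum_{t,\ \mu\le\ell}(N_{t\mu}-s_{t\mu}\cdot y_t)^2+\sum_t\Big(\tfrac{\eta_t}{2}|y_t|^2-\sqrt{\eta_t}\,N'_t\cdot y_t\Big),\\
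U(x;\eta)&=\log\int e^{-\mathcal H_\eta}\,P_X(dx').
\end{aligned}
$$
Then $\imath_\ell(x;\eta)=-\mathsf EU(x;\eta)-n\ell/2$.

For fixed $x$, for $\eta_t\le e^{4\tau}$ and for $\lambda\ge0$,
$$
\mathsf Ee^{\lambda(U-\mathsf EU)}\le e^{c_B\lambda^2nL}.\tag{19}
$$
To see this, reveal $N'$ first and then the pairs $(s_{t\mu},N_{t\mu})$. As a function of $N'$, $U$ is Lipschitz with squared constant $c_BnL$, so Gaussian concentration applies. Adding one pair changes $U$ by a nonpositive amount. By Jensen's inequality and the fourth-moment assumption, this amount has conditional second moment at most $c_B$. The bound $e^v\le1+v+v^2/2$ for $v\le0$ then controls each martingale increment, giving (19).

For $\sigma\in\{\pm1\}^n$, let $W^\sigma_t=W_te^{2\tau\sigma_t}$. Given $X$, inequality (19) bounds the expected maximum of the $2^n$ centered variables $U(X;W^\sigma)-\mathsf EU$ by $c_Bn\sqrt L$. The optimality of $W$ therefore gives
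$$
\mathsf E\log\sum_\sigma e^{U(X;W^\sigma)-\Omega^\ell(W^\sigma)}\le\mathsf E\big[U(X;W)-\Omega^\ell(W)\big]+c_Bn\sqrt L .
$$
Replace $P_X$ by $P_{X|W}$ in the definition of $U$. The left side rises by at most $H(W)$. By (17), the expectation on the right does not fall.

The difference of these two expectations is the expected logarithm of a posterior average over $X'$. In that average, keep only the term $\sigma_t=\operatorname{sign}(\alpha_t-1-d_t/2)$, with ties broken as $+1$. Jensen's inequality gives
$$
\mathsf E\big[\mathcal H_W-\mathcal H_{W^\sigma}+\Omega^\ell(W)-\Omega^\ell(W^\sigma)\big]\le c_Bn\sqrt L .\tag{20}
$$

Given $(O_\ell,W)$, the pair $(X,X')$ is exchangeable, and $\sigma$ is symmetric in it. Since $N'_t=Z_t-\sqrt{W_t}X_t$, averaging over the exchange replaces $N_t'\cdot y_t$ by $\sqrt{W_t}\,|y_t|^2/2$. Slot $t$ thus contributes to (20) the expectation of
$$
\begin{aligned}
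&\frac L2\Big[2h\tau\sigma_t-W_t(e^{2\tau\sigma_t}-1)-W_td_t(e^{2\tau\sigma_t}-e^{\tau\sigma_t})\Big]\\
&\qquad\ge L\tau W_t\big(|\alpha_t-1-d_t/2|-c_B\tau\big).
\end{aligned}
$$
The bounds on $W_t$ now give (18).

Given $W$, both $Z_t-\sqrt{W_t}X_t$ and $Z_t-\sqrt{W_t}X'_t$ are standard Gaussian vectors. As $K\le e^{\sqrt L}$, we also have
$$
\mathsf E\|X_t-X_t'\|_\infty/\sqrt L\le c_BL^{-1/4}/h .\tag{21}
$$

**Step 3: Trading rows for efficiency.** Let $k=\lceil\sqrt L\rceil\le\ell$, and remove $k$ rows from every slot. The rows and outputs of a slot are conditionally i.i.d. given $X$. By the chain rule, each removed row therefore accounts for at least the information of a fresh row given $(O_\ell,W)$. Apply Lemma 2 to the posterior of $X_t$, and use (18) and (21):
$$
I(X;O_\ell|W)-I(X;O_{\ell-k}|W)\ge\frac k2\sum_t\mathsf E\log\alpha_t-nk\big(\theta+c_{B,\theta}L^{-1/4}/h\big).
$$
The derivative of $h\,\Omega_L(\eta/h)$ in $h$ is $\frac L2\sum_t\log(h/\eta_t)$. Hence
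$$
\Omega^{\ell-k}(W)-\Omega^\ell(W)\le\frac k2\sum_t\log\alpha_t+\frac{nk^2}{2Lh}.
$$
Use $W$ as a trial point for $\Psi(\ell-k)$ and apply (17). The logarithms cancel, leaving
$$
\Psi(\ell-k)\le\Psi(\ell)+nk\big(\theta+c_{B,\theta}L^{-1/4}/h\big).
$$

For small $\theta$, start from a multiple $\ell_0$ of $k$ with $\theta\le h\le2\theta$. Taking all $\eta_t$ equal to a grid point next to $h$ and using (16) gives $\Psi(\ell_0)\le I(X;Y|S)+c_B\theta nL$. Iterating down to $\ell=0$ gives
$$
\Psi(0)\le I(X;Y|S)+nL\big(c_B\theta+c_{B,\theta}L^{-1/4}/\theta\big).
$$
Clipping $\eta$ at $1$ increases neither $\imath$ nor $\Omega_L$, so $\Psi(0)$ dominates the expected infimum in (5). Let $L\to\infty$ and then $\theta\to0$. This proves the lower bound for fixed $B$ with error $o(1)\,nL$, uniformly in $n$, $K$ and the input law.

**Step 4: Unbounded inputs.** Let $V_t=\lfloor|X_t|^2/L\rfloor+1$. Then
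$$
H(V)\le\sum_t\mathsf EV_t\le n+\mathsf E\|X\|^2/L .
$$
Conditioning on $V$ does not increase $I(X;Y|S)$. As in (17), it lowers the expected infimum by at most $H(V)$.

Fix $B\ge3$. Given $V$, discard the outputs of the slots with $V_t>B$, and apply the bounded case to the other slots. In each discarded slot take $\eta_t=1/V_t$. By (16), such a slot adds to $\imath+\Omega_L$ at most
$$
2L+\frac L2\log V_t\le3LV_t\,\frac{\log B}{B}.
$$
The total error, divided by $nL+\mathsf E\|X\|^2$, is thus at most $3B^{-1}\log B+o(1)$ as $L\to\infty$. Letting $B\to\infty$ gives a sequence $\varepsilon_L\to0$, which we enlarge to be nonincreasing and at least $L^{-1/2}$. ∎

## V. Complex-Valued Channels

Suppose that the noise is circularly symmetric and the chips are proper, meaning that their squares have mean zero. This includes i.i.d. Rayleigh fading. The results then hold with the factors $\frac12$ removed from $C_i$, $C_i^*$, $G_p$ and $\Omega_L$.

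The proofs change only in constants, except at one point. In Lemma 2, distances determine only the real part of the Hermitian matrix $\Gamma$, so its imaginary part must be shown to be small.

Let $y=(X-\mathsf EX)/\sqrt L$, and let $y'$ be an independent copy. Let $\Sigma$ be the real covariance matrix of $y$, and let $\mathcal J$ be the orthogonal matrix representing multiplication by $\sqrt{-1}$. By Cauchy–Schwarz,
$$
\mathsf E(\operatorname{Im}\langle y,y'\rangle)^2=\operatorname{tr}(\Sigma\mathcal J\Sigma\mathcal J^\top)\le\operatorname{tr}\Sigma^2=\mathsf E(\operatorname{Re}\langle y,y'\rangle)^2 .
$$
The variable $\operatorname{Re}\langle y,y'\rangle$ is the orthogonal projection of $\alpha-1-d/2$ onto the functions that are centered in each argument. The last expectation is therefore at most $c_B\,\mathsf E|\alpha-1-d/2|$.

Each $\operatorname{Im}\Gamma_{ab}$ is a sum of three imaginary parts of this form. The inequality $\sqrt x\le\theta'+x/\theta'$, with $\theta'$ small, absorbs them into the error terms of the lemma.

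## VI. Conclusion

The multiuser efficiency, introduced to measure the quality of a detector, also governs converse theorems for large random networks. Each receiver reduces every codebook to a scalar Gaussian channel, and a Gaussian superposition code can replace that codebook with vanishing loss per dimension. This gives the large-system capacity region of every single-hop network of the form (1) when spreading covers the codeword and each message has one transmitter. It gives the ergodic region to first order in the dimension when each transmitter is heard by at most two receivers.

Three limitations remain. The ergodic region is not determined when a transmitter is heard by three or more receivers, since their efficiency profiles need not be ordered. The proof gives no explicit rate for $\varepsilon_L$. Shared messages, feedback and relaying are not covered.
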